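# Efficient Estimation and Inference on Nonparametric Conditional Quantile Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a nonparametric conditional quantile process can be estimated. The quantile function has a known number of derivatives in the covariates and three in the quantile index. Squared error is averaged over a shrinking cube that contains polynomially many bandwidths. We obtain the exact local asymptotic minimax risk, and one estimator that attains it at all quantiles without knowing the densities or the roughness. Uniformly consistent quantile-by-quantile estimators miss this bound at every interior quantile with a positive roughness bound. In a regular location model the new estimator, which does not use the model, is as efficient as if the model and the error law were known. With logistic errors it gains a power of $n$ over quantile-by-quantile estimation at the level $1-n^{-\kappa}$, for small $\kappa$. For inference, we show that with a slowly growing tuning parameter the distribution of the error process across the cube, bias included, can be estimated consistently. This gives bands of minimax-rate width that are uniform in the quantile index and need no undersmoothing. Their coverage, measured as a fraction of the covariate values in the cube, is asymptotically calibrated.

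**Keywords:** nonparametric quantile regression, efficiency bound, matrix shrinkage, bias, uniform inference.

## 1 Introduction

Nonparametric conditional quantiles are usually estimated one level at a time. Chaudhuri (1991), Fan, Hu and Truong (1994) and Yu and Jones (1998) developed the local polynomial version of this approach. Qu and Yoon (2011) extended it to the whole quantile process, with a bandwidth that varies across quantiles and with monotonicity constraints. Further theory for the process is in Guerre and Sabbah (2012), Chao, Volgushev and Cheng (2017) and Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019).

Two findings of Qu and Yoon motivate this paper. First, their joint estimator is first-order equivalent to the quantile-by-quantile estimator, and the same bandwidth rule serves both. This leaves open whether any joint estimator can do better when no model links the quantiles. Second, their bands can undercover because the bias is hard to estimate, and their remedy is conservative. We address both issues, with error and coverage averaged over a shrinking cube around the evaluation point. The cube need only be wider than the usual bandwidth by an arbitrarily small power of $n$.

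For estimation, we obtain three sets of results under the smoothness conditions of Section 4. First, we find the exact local minimax risk and attain it adaptively. It depends on two kernels, the covariance $C$ of the quantile scores and the roughness $B$ of the quantile curves. With two derivatives and one or two covariates, the geometric mean of these kernels determines it to within 12%.

Second, we find the exact minimax risk of uniformly consistent quantile-by-quantile estimation. It is strictly larger at every interior quantile with $B(\tau,\tau)>0$. Equality would require $B(\tau,\cdot)$ to be proportional to $C(\tau,\cdot)$, but the former is smooth and the latter has a kink.

Third, we show that the gap can be large. In a regular location model the new estimator reaches the bound for a known error density, uniformly over a range of quantiles that expands at a small polynomial rate. At the end of this range, with logistic errors, quantile-by-quantile estimation is slower by a power of $n$.

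For inference, we do not estimate the bias at any point. We estimate the distribution of the total error process across the cube, by deconvolution. The resulting band covers the entire quantile process at a prescribed fraction of the covariate values. It makes no promise at one prespecified value.

The efficiency results build on Pinsker (1980) and on the blockwise shrinkage of Efromovich and Pinsker (1984). Golubev (1992) and Efromovich (1996) obtained Pinsker's bound with Fisher information in non-Gaussian regression, and Efromovich (2007) treated conditional densities. The closest method is that of Matsuda (2022). He applies the Efron and Morris (1972) estimator blockwise in a Gaussian sequence model of fixed dimension with identity covariance, and proves sharp adaptation over ellipsoids matched to the loss. We use the same shrinkage rule. Here the dimension is infinite, the covariance is unknown, the scores are discontinuous, and smoothness is a kernel inequality unrelated to the loss. Kai, Li and Zou (2010) and Zhao and Xiao (2014) gain efficiency by combining quantiles within location-scale models, and Chen, Lin, Wang and Ying (2017) do so within the linear model. We assume neither.

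Risk over shrinking neighborhoods was studied by Cai and Low (2005). Coverage across covariate values goes back to Wahba (1983) and Nychka (1988). Hall and Horowitz (2013), Cai, Low and Ma (2014) and Armstrong, Kolesár and Plagborg-Møller (2022) give coverage guarantees of this type. Our result concerns a process and calibrates the critical value from both sides. The idea of estimating the empirical distribution of many unknown means is due to Robbins (1951).

Section 2 sets up the problem and Section 3 defines the estimator. Section 4 gives the efficiency results, and Section 5 relates them to bandwidths and location models. Section 6 constructs the bands and Section 7 concludes. Appendix A proves the main results from the lemmas in Appendix B.

A dot denotes differentiation in $\tau$, and $\nabla^s$ is the array of all $d^s$ partial derivatives of order $s$ in $x$. For matrices or kernels, $B_1\preceq B_2$ means that $B_2-B_1$ is nonnegative definite. The volume of the unit ball in $\mathbb R^d$ is $v_d$.

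## 2 The issue of interest

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with law $P$ on $\mathbb R^d\times\mathbb R$. Write $Q(\tau|x)$ for the conditional quantile function, $f_X$ for the density of $X$, and $\mathcal T=[\lambda_1,\lambda_2]\subset(0,1)$. Fix an integer $s\ge1$ and $0<\gamma<1/(2s+d)$, and set

$$a=\frac d{2s+d},\qquad h=n^{-1/(2s+d)},\qquad \delta=h^s,\qquad \rho=n^{-\gamma},\qquad K=(\rho/h)^d .$$

Thus $h$ is the usual bandwidth, $\delta$ is the usual rate, and $n\rho^d=K/\delta^2$. Local linear estimation corresponds to $s=2$.

Let $D$ be a closed cube of side $\rho$ containing the evaluation point $x_0$, possibly on its boundary. Write $\langle u\rangle=\rho^{-d}\int_Du(x)\,dx$. The normalized risk of an estimator $\check Q$ is

$$\mathcal R_n(\check Q,\tau;P)=\delta^{-2}E_P\big\langle(\check Q(\tau|\cdot)-Q(\tau|\cdot))^2\big\rangle .$$

Let $g(\tau)=\dot Q(\tau|x_0)$. The covariance and roughness kernels on $\mathcal T$ are

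$$C(\tau,\upsilon)=\frac{g(\tau)g(\upsilon)(\tau\wedge\upsilon-\tau\upsilon)}{f_X(x_0)},\qquad B_Q(\tau,\upsilon)=\big\langle\nabla^sQ(\tau|\cdot)\cdot\nabla^sQ(\upsilon|\cdot)\big\rangle. \tag{1}$$

For $\Phi:\mathcal T\to\mathbb R^r$, put $U=\Phi/g$ and define

$$I(\Phi)=f_X(x_0)\left\{\int_{\mathcal T}\dot U\dot U^\top d\tau+\frac{U(\lambda_1)U(\lambda_1)^\top}{\lambda_1}+\frac{U(\lambda_2)U(\lambda_2)^\top}{1-\lambda_2}\right\}. \tag{2}$$

The term in braces is the Fisher information for $u$ in the perturbation $Q+u^\top\Phi$, when responses outside the range of $\mathcal T$ are recorded only as low or high. The quadratic form $I$ has reproducing kernel $C$.

**Example 1 (Location).** If $Q(\tau|x)=\zeta(x)+q(\tau)$, then $B_Q$ is constant.

**Example 2 (Location and scale).** If $Q(\tau|x)=\zeta_1(x)+\zeta_2(x)q(\tau)$, then $B_Q$ has rank at most two.

In general $B_Q$ has infinite rank. A quantile-specific bandwidth uses only the diagonals of $B_Q$ and $C$.

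## 3 The estimator

Let $M$ be an integer tuning parameter. Put $n_1=\lceil n/M\rceil$ and $\sigma^2=1/((n-n_1)\rho^d)$.

**STEP 1.** Divide $D$ into $\lfloor\rho/h\rfloor^d$ equal subcubes. On each, fit a polynomial of degree $s-1$ by quantile regression on the first $n_1$ observations, as in Chaudhuri (1991). Break ties by the smallest coefficient norm, and call the result $\tilde Q(\tau|x)$. Set

$$\tilde g(\tau)=\frac{\tilde Q(\tau+\sqrt\delta\,|x_0)-\tilde Q(\tau|x_0)}{\sqrt\delta},\qquad \tilde f=\frac{\#\{i\le n_1:X_i\in D\}}{n_1\rho^d}.$$

Truncate $\tilde Q$ to $[-M,M]$, and $\tilde g$ and $\tilde f$ to $[1/M,M]$.

**STEP 2.** Let $e_1,e_2,\dots$ be the trigonometric basis on $D$, consisting of $1$, $\sqrt2\cos(2\pi j\cdot x/\rho)$ and $\sqrt2\sin(2\pi j\cdot x/\rho)$. List first the $N_0$ functions with $|j|_\infty\le k_0=\lceil(K/M)^{1/d}\rceil$. List the others by increasing Euclidean length $|j|$, keeping each cosine next to its sine.

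Put $R=(\rho/h)^{1/(s+2)}$. Choose a smooth $\chi$ with values in $[0,1]$ and support in the interior of $D$. It equals one at points of $D$ farther than $\rho/R$ from the boundary, and $|\nabla^l\chi|\le c_l(R/\rho)^l$ for each $l$. Compute

$$z_k(\tau)=\langle e_k\chi\tilde Q(\tau|\cdot)\rangle+\frac{\sigma^2\tilde g(\tau)}{\tilde f}\sum_{i>n_1}e_k(X_i)\chi(X_i)\{\tau-1(Y_i\le\tilde Q(\tau|X_i))\}.$$

**STEP 3.** Take an equally spaced grid $\lambda_1=\tau_0<\dots<\tau_m=\lambda_2$ with $m=M^{2s+4}$. Let $\mathbf z_k=(z_k(\tau_j))_{j\le m}$, and let $\hat{\mathbf C}$ be the matrix of $C$ on the grid, computed with $\tilde g$ and $\tilde f$. After the first $N_0$ indices, form $M^3$ consecutive blocks $J_b$ of size $N=2\lceil K/M^2\rceil$. Define

$$S_b=\frac1{\sigma^2N}\sum_{k\in J_b}\mathbf z_k\mathbf z_k^\top,\qquad \hat H_b=\hat{\mathbf C}S_b^{-1},\qquad \hat{\boldsymbol\theta}_k=(\mathrm{Id}-\hat H_b)\mathbf z_k\quad(k\in J_b),$$

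except that $\hat H_b=0$ unless $S_b\succeq\hat{\mathbf C}/2$. Let a star denote linear interpolation from the grid, and let $\bar\tau=\lceil n\tau\rceil/n$. The estimator is

$$\hat Q(\tau|x)=(1-\chi(x))\tilde Q(\bar\tau|x)+\sum_{k\le N_0}z_k(\bar\tau)e_k(x)+\sum_b\sum_{k\in J_b}\hat{\boldsymbol\theta}_k^*(\tau)e_k(x). \tag{3}$$

**Remark 1.** The matrix $S_b$ learns which combinations of quantiles vary with $x$ at a given frequency. Combinations that do not vary contain only noise, and they act as control variates for the others.

**Remark 2.** The tuning sequences are chosen to keep the proofs short. All results are asymptotic, and we make no claim about finite-sample performance.

## 4 Asymptotic properties

Let $L\ge2$. Both $L$ and $\mathcal T$ may depend on $n$, provided $\mathcal T\subset[2/L,1-2/L]$ and $\lambda_2-\lambda_1\ge1/L$. Let $\mathcal P_n(L)$ be the set of laws satisfying the first two assumptions below.

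**Assumption 1.** On $D$, the density $f_X$ is $L$-Lipschitz and $1/L\le f_X\le L$.

**Assumption 2.** On $[\lambda_1-1/L,\lambda_2+1/L]\times D$, the derivatives $\partial_\tau^j\partial_x^\alpha Q$ with $j\le3$ and $|\alpha|\le s$ are continuous and bounded by $L\log n$. On the same set, for $j\le 3$,

$$\dot Q\ge1/L,\qquad|\partial_\tau^jQ|\le L,\qquad\langle|\partial_\tau^j\nabla^sQ|^2\rangle\le L^2.$$

**Assumption 3.** $M\to\infty$ and $L^A\le M\le n^{1/A}$, where $A$ is a sufficiently large constant depending only on $(s,d,\gamma)$.

To state the bound, let $\mu(t)=(2\pi)^{2s}(t/v_d)^{2s/d}$. A *spectrum* is a family $\Phi_t\in C^3(\mathcal T;\mathbb R^r)$, $t>0$, with $r$ finite, that is a step function of $t$ and vanishes outside a compact subset of $(0,\infty)$. It is *admissible* for a kernel $B$ if

$$\int_0^\infty\mu(t)\,\Phi_t(\tau)^\top\Phi_t(\upsilon)\,dt\preceq B(\tau,\upsilon).$$

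Put $\mathcal M(\Phi;\tau)=\Phi(\tau)^\top\{\mathrm{Id}+I(\Phi)\}^{-1}\Phi(\tau)$. For a probability measure $w$ on $\mathcal T$, define

$$V(w;B,I)=\sup_{\text{admissible }\Phi}\int_{\mathcal T}\int_0^\infty\mathcal M(\Phi_t;\tau)\,dt\,w(d\tau). \tag{4}$$

**Theorem 1 (Adaptive upper bound).** *Under Assumption 3,*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(L)}\ \sup_w\left\{\int\mathcal R_n(\hat Q,\tau;P)\,w(d\tau)-V(w;B_Q,I_P)\right\}\le0,$$

*where $I_P$ is the form (2) under $P$.*

For the lower bound, fix $\mathcal T$, a number $f_0>0$ and a function $q\in C^3(\mathcal T)$ with $\dot q>0$. Fix a nonnegative definite kernel $B$ whose derivatives $\partial_\tau^j\partial_\upsilon^lB$, $j,l\le3$, are continuous. Let $\Theta_n$ consist of the laws in $\mathcal P_n(L)$ with

$$B_Q\preceq B,\qquad|f_X(x_0)-f_0|\le\frac1{\log n},\qquad\max_{j\le2}\sup_{\mathcal T\times D}|\partial_\tau^j(Q-q)|\le\frac1{\log n}.$$

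In Theorems 2–4, $C$ and $I$ are computed from $\dot q$ and $f_0$. We abbreviate (4) to $V(w)$, and to $V(\tau)$ when $w$ is the point mass at $\tau$.

**Theorem 2 (Efficiency bound).** *Let Assumption 3 hold and $L\to\infty$. For every $w$,*

$$\lim_{n\to\infty}\inf_{\check Q}\sup_{P\in\Theta_n}\int\mathcal R_n(\check Q,\tau;P)\,w(d\tau)=\lim_{n\to\infty}\sup_{P\in\Theta_n}\int\mathcal R_n(\hat Q,\tau;P)\,w(d\tau)=V(w),$$

*where the infimum is over all estimators.*

**Remark 3.** The estimator $\hat Q$ does not depend on $w$, $B$, $q$ or $f_0$. Rearranging it in $\tau$ does not increase its $L^2(\mathcal T)$ error (Chernozhukov, Fernández-Val and Galichon, 2010). For uniform $w$, the bound is therefore attained without quantile crossing.

We next formalize quantile-by-quantile estimation. Winsorizing at $q(\tau)\pm\eta$ means projecting each $Y_i$ with $X_i\in D$ onto $[q(\tau)-\eta,q(\tau)+\eta]$. A sequence of estimators of $Q(\tau|\cdot)$ is *single-level* if, for every $\eta>0$, Winsorizing changes it with probability $O(1/n)$ uniformly over $\Theta_n$.

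Consider a weighted check loss at level $\tau$, with or without a convex penalty. Suppose the fitted values of its minimizers lie strictly inside the window. Winsorizing then changes the objective by a constant near them, so by convexity it leaves the minimizers unchanged. The definition thus covers local polynomial, series and spline fits with arbitrary deterministic tuning, provided they are uniformly consistent with the stated probability.

Define Pinsker's constant and the single-level bound by

$$c_{s,d}=a^{-a}\left\{\frac{s\,v_d}{(s+d)(2\pi)^d}\right\}^{1-a},\qquad V_1(\tau)=c_{s,d}B(\tau,\tau)^aC(\tau,\tau)^{1-a}.$$

**Theorem 3 (Inefficiency of quantile-by-quantile estimation).** *Under the conditions of Theorem 2, let $\lambda_1<\tau<\lambda_2$ and $B(\tau,\tau)>0$.*

1. *Every single-level sequence satisfies $\liminf_n\sup_{\Theta_n}\mathcal R_n(\check Q,\tau;P)\ge V_1(\tau)$, and some single-level sequence attains this bound.*
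2. *$V(\tau)<V_1(\tau)$.*

## 5 Connection to bandwidth selection and location models

Let $\mathcal H$ be the reproducing kernel Hilbert space of $B$. It embeds continuously in $C^3(\mathcal T)$, so $I$ is a compact positive definite form on it. Choose an orthonormal basis $(\varphi_j)$ of $\mathcal H$ that diagonalizes $I$, and let $\iota_j=I(\varphi_j)$. The function

$$G(\tau)=\sum_j\iota_j^{\,a-1}\varphi_j(\tau)^2$$

is the diagonal of the weighted geometric mean of $B$ and $C$ in the sense of Kubo and Ando (1980).

**Theorem 4 (Geometric mean formula).** *We have $V(w)\ge c_{s,d}\int G\,dw$, with equality if $B$ has rank one. If $p=2s/d>1/2$, then*

$$V(w)\le\varkappa\,c_{s,d}\int G\,dw,\qquad\varkappa=4^{-a}\left\{\Gamma\!\Big(1+\frac1p\Big)\Gamma\!\Big(2-\frac1p\Big)\frac{(p+1)(p+2)}{p^2}\right\}^{1-a}.$$

For $s=2$, $\varkappa\approx1.083$ when $d=1$ and $\varkappa\approx1.116$ when $d=2$. The first number is familiar from scalar smoothing splines (Carter, Eagleson and Silverman, 1992).

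**Remark 4.** The proof smooths the component along $\varphi_j$ with a bandwidth proportional to $(n\iota_j)^{-1/(2s+d)}$. The rule of Qu and Yoon has the same form, with $\iota_j$ replaced by the ratio of squared curvature to variance at one quantile. The gain comes from attaching bandwidths to the functions $\varphi_j$.

**Remark 5.** If $B$ has the form arising in Example 2, admissible spectra are combinations of $1$ and $q$. The least favorable laws in the proof of Theorem 2 then follow the location-scale model on $\mathcal T$. Knowing this model and $q$ on $\mathcal T$ therefore does not lower the minimax risk.

In Example 1, a single-level estimator needs $C(\tau,\tau)I(1)$ times as many observations as $\hat Q$ for the same minimax error. With normal errors and $\mathcal T=[0.05,0.95]$, this factor is about 1.55 at the median and approaches 4.4 at the ends. Farther out, the rates differ.

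**Corollary 1 (Location model and the tails).** *Let $Y=\zeta(X)+\varepsilon$, with $\varepsilon$ independent of $X$ and $f_X=f_0$ on $D$. Suppose $\varepsilon$ has a positive $C^1$ density with finite Fisher information $\mathcal I$. Suppose its quantile function $q$ is $C^3$, and that $q$, its first three derivatives and $1/\dot q$ are bounded by a power of $1/(\tau(1-\tau))$.*

*Fix $B_0>0$. Let $\mathcal Z_n$ consist of the $C^s$ functions $\zeta$ with $|\zeta|\le1/\log n$, derivatives up to order $s$ bounded by $(\log n)^2$, and $\langle|\nabla^s\zeta|^2\rangle\le B_0$. Take $M=\lfloor n^{1/A}\rfloor$ and $\mathcal T=[n^{-\kappa},1-n^{-\kappa}]$ with $\kappa>0$ sufficiently small.*

1. *$\limsup_n\sup_{\tau\in\mathcal T}\sup_{\mathcal Z_n}\mathcal R_n(\hat Q,\tau;P)\le c_{s,d}B_0^a(f_0\mathcal I)^{a-1}$.*
2. *No estimator has a smaller limiting maximal risk at any quantile, even if the model and the error law are known.*
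3. *Let $\varepsilon$ be logistic and $\tau_n=1-n^{-\kappa}$. Suppose Winsorizing at $q(\tau_n)\pm1$ changes $\check Q(\tau_n|\cdot)$ with probability $O(1/n)$ uniformly over $\mathcal Z_n$. Then $\sup_{\mathcal Z_n}\mathcal R_n(\check Q,\tau_n;P)\ge c\,n^{\kappa(1-a)}$ for some $c>0$ and all large $n$.*

## 6 Uniform confidence bands

The error process at $x$ is $\mathcal E_x(\tau)=\delta^{-1}\{\hat Q(\tau|x)-Q(\tau|x)\}$. Its bias can be as large as its noise. Consider the part of the data removed by shrinkage,

$$\mathbf v(x)=-\delta^{-1}\sum_b\sum_{k\in J_b}e_k(x)\hat H_b\mathbf z_k .$$

This field is observable. Up to small errors, it has the same mean as $\mathcal E_x$ on the grid. The two have different noise covariances, and both covariances can be estimated. With $\varpi=\sigma^2N/\delta^2$, put

$$\hat\Sigma_1=\varpi\sum_b\hat H_b\hat{\mathbf C}\hat H_b^\top,\qquad\hat\Sigma_2=\varpi\sum_b(\mathrm{Id}-\hat H_b)\hat{\mathbf C}(\mathrm{Id}-\hat H_b)^\top .$$

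We exchange one Gaussian noise for the other through

$$\hat\psi(u)=\big\langle e^{iu^\top\mathbf v}\big\rangle\exp\{u^\top(\hat\Sigma_1-\hat\Sigma_2)u/2\}.$$

Let $\hat\Lambda$ be a probability measure on $\mathbb R^{m+1}$ whose characteristic function minimizes, to within $1/n$, the $L^1$ distance from $\hat\psi$ on $\mathcal U=[-mM^2,mM^2]^{m+1}$. It can be selected measurably from a countable dense family. Through linear interpolation, $\hat\Lambda$ is a law on functions of $\tau$.

**Theorem 5 (Distribution of the error, bias included).** *Let Assumption 3 hold with $M\le(\log n)^{1/A}$. Then*

$$\sup_{P\in\mathcal P_n(L)}E_P\sup_F\left|\rho^{-d}\int_DF(\mathcal E_x)\,dx-\int F\,d\hat\Lambda\right|\to0,$$

*where $F$ ranges over the functionals that are bounded by one and 1-Lipschitz in the supremum norm on $\mathcal T$.*

Fix $\alpha\in(0,1)$ and let $\hat Z$ be the $(1-\alpha)$-quantile of the supremum norm under $\hat\Lambda$. Let $\mathrm{cov}(t)$ be the fraction of points $x\in D$ at which

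$$Q(\tau|x)\in[\hat Q(\tau|x)-\delta t,\ \hat Q(\tau|x)+\delta t]\quad\text{for all }\tau\in\mathcal T .$$

**Corollary 2 (Calibrated uniform band).** *Under the conditions of Theorem 5, for every $\epsilon>0$,*

$$\inf_{P\in\mathcal P_n(L)}P\big\{\mathrm{cov}(\hat Z+\epsilon)\ge1-\alpha-\epsilon\ \text{ and }\ \mathrm{cov}(\hat Z-\epsilon)\le1-\alpha+\epsilon\big\}\to1 .$$

*Moreover, $\hat Z=O_p(1)$ uniformly over $\Theta_n$, and uniformly over $\mathcal P_n(L)$ if $L$ is fixed.*

**Remark 6.** The first inequality gives validity. The second shows that the band cannot be narrowed by a fixed multiple of $\delta$ and still exceed the nominal coverage. The construction uses no derivative in $x$ beyond the $s$ that determine the rate. For obstacles to adaptive inference at a prespecified point, see Low (1997).

## 7 Conclusion

For risk averaged over a shrinking cube, we have found the efficiency bound for a smooth conditional quantile process and an estimator that attains it. Quantile-by-quantile smoothing does not attain it, whatever the bandwidths. The same construction gives uniform bands whose coverage across the cube accounts for the bias. Adaptation to unknown $s$ and practical tuning remain to be studied.

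## References

Armstrong, T., M. Kolesár and M. Plagborg-Møller (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Belloni, A., V. Chernozhukov, D. Chetverikov and I. Fernández-Val (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* 213.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Cai, T. and M. Low (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* 33.

Cai, T., M. Low and Z. Ma (2014). Adaptive confidence bands for nonparametric regression functions. *JASA* 109.

Carter, C., G. Eagleson and B. Silverman (1992). A comparison of the Reinsch and Speckman splines. *Biometrika* 79.

Chao, S.-K., S. Volgushev and G. Cheng (2017). Quantile processes for semi and nonparametric regression. *Electron. J. Statist.* 11.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* 19.

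Chen, K., Y. Lin, Z. Wang and Z. Ying (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2010). Quantile and probability curves without crossing. *Econometrica* 78.

Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting. *Ann. Statist.* 24.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *Ann. Statist.* 35.

Efromovich, S. and M. Pinsker (1984). Learning algorithm for nonparametric filtering. *Autom. Remote Control* 11.

Efron, B. and C. Morris (1972). Empirical Bayes on vector observations. *Biometrika* 59.

Fan, J., T.-C. Hu and Y. Truong (1994). Robust non-parametric function estimation. *Scand. J. Statist.* 21.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality. *Bernoulli* 1.

Giné, E. and A. Guillou (2001). On consistency of kernel density estimators for randomly censored data. *Ann. Inst. H. Poincaré Probab. Statist.* 37.

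Golubev, G. (1992). Asymptotic minimax estimation of regression in the additive model. *Probl. Inform. Transm.* 28.

Guerre, E. and C. Sabbah (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* 28.

Hall, P. and J. Horowitz (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.* 41.

Kai, B., R. Li and H. Zou (2010). Local composite quantile regression smoothing. *JRSS B* 72.

Kubo, F. and T. Ando (1980). Means of positive linear operators. *Math. Ann.* 246.

Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *JASA* 83.

Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inform. Transm.* 16.

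Qu, Z. and J. Yoon (2011). Nonparametric estimation and inference on conditional quantile processes. Working paper. Revised version in *J. Econometrics* 185 (2015).

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *JRSS B* 45.

Yu, K. and M. Jones (1998). Local linear quantile regression. *JASA* 93.

Zhao, Z. and Z. Xiao (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* 30.

## Appendix A. Proof of Main Results

We begin with conventions for both appendices. Positive constants $c,c'$ may change between lines. In bounds that are uniform over $\mathcal P_n(L)$ they depend only on $(s,d,\gamma)$. A quantity is *negligible* if it is $O(M^cn^{-c'})$ uniformly over $\mathcal P_n(L)$. Only finitely many exponents occur. Hence, for large $A$, all negligible quantities and all terms $L^cM^{-c'}$ below tend to zero. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$.

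The estimator is bounded by a power of $n$. In upper bounds we may therefore condition on the first $n_1$ observations and assume the overwhelming event of Lemma B.1.

If $e_k$ has frequency $j$, put $\nu_k=(2\pi|j|)^{2s}K^{-2s/d}$. Counting lattice points gives

$$\nu_k\ge\max\{M^{-2s/d},\,c'\mu(k/K)\}\quad(k>N_0),\qquad\nu_k=\mu(k/K)(1+O(1/M))\quad(k>cK/M). \tag{A.1}$$

Let $\theta_k(\tau)=\langle e_k\chi Q(\tau|\cdot)\rangle$. For $k>N_0$, define

$$\theta_k^\circ(\tau)=\delta^2\nu_k^{-1}\langle\chi\nabla^sQ(\tau|\cdot)\cdot\nabla^se_k\rangle,\qquad\Phi_b=\big(\theta_k^\circ/(\sigma\sqrt N)\big)_{k\in J_b}.$$

Bold symbols denote values on the grid, so $\boldsymbol\Phi_b$ is an $N\times(m+1)$ matrix. Put

$$H_b=\mathbf C(\boldsymbol\Phi_b^\top\boldsymbol\Phi_b+\mathbf C)^{-1},\qquad\mathbf W(x)=\delta^{-1}\sum_b\sum_{k\in J_b}e_k(x)(\hat{\boldsymbol\theta}_k-\boldsymbol\theta_k^\circ).$$

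Note that $\varpi=(1+O(1/M))N/K$, that $\varpi\ge M^{-2}$, and that $\sum_b\varpi\le cM$.

Two elementary facts will be used repeatedly. Let $\ell_\tau$ be evaluation at $\tau$. For a finite linear combination $y$ of evaluations, write $C(y)$ and $B(y)$ for the quadratic forms of the kernels. The reproducing property gives $2y(\varphi)-I(\varphi)\le C(y)$. Therefore

$$\mathcal M(\Phi;\tau)=\sup_u\{2u^\top\Phi(\tau)-|u|^2-I(u^\top\Phi)\}\le|y(\Phi)|^2+C(\ell_\tau-y). \tag{A.2}$$

The second fact is Pinsker's scalar calculation. Given $B_0,C_0>0$, let $\omega=\min\{1,\sqrt{\mu/\mu_*}\}$. Choose $\mu_*$ so that $\theta_*=C_0(1/\omega-1)$ satisfies $\int\mu\theta_*=B_0$. Then

$$\sup_{\theta\ge0,\ \int\mu\theta\le B_0}\int\frac{\theta}{1+\theta/C_0}\,dt=\frac{B_0}{\mu_*}+C_0\int(1-\omega)^2dt=c_{s,d}B_0^aC_0^{1-a}. \tag{A.3}$$

Indeed, $\theta/(1+\theta/C_0)\le(\mu/\mu_*)\theta+C_0(1-\omega)^2$, with equality at $\theta_*$, and the last expression follows by integration. This also shows that $\mu_*$ minimizes the middle expression. By monotone convergence, step functions with compact support in $(0,\infty)$ give the same supremum. Taking $y=\omega(t)\ell_\tau$ in (A.2) gives, for any $B$ and $I$,

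$$V(w;B,I)\le c_{s,d}\int B(\tau,\tau)^aC(\tau,\tau)^{1-a}w(d\tau). \tag{A.4}$$

**Proof of Theorem 1.** By Lemma B.3, $E\langle\mathbf W^*(\tau)^2\rangle$ differs negligibly from

$$O^*(\tau)=\varpi\sum_b\Phi_b^*(\tau)^\top\{\mathrm{Id}+\boldsymbol\Phi_b\mathbf C^{-1}\boldsymbol\Phi_b^\top\}^{-1}\Phi_b^*(\tau).$$

*Step 1: removing the grid.* The inverse covariance matrix of a Brownian bridge on a grid is the discrete Dirichlet form. Thus $\boldsymbol\Phi_b\mathbf C^{-1}\boldsymbol\Phi_b^\top$ is (2) with $U=\Phi_b/g$ replaced by its linear interpolant. The derivative of that interpolant is the $L^2$ projection of $\dot U$ on step functions.

By (B.2) and (A.1), $|\partial_\tau^j\Phi_b|^2\le M^{2s+3}$ for $j\le2$. It follows that

$$\|I(\Phi_b)-\boldsymbol\Phi_b\mathbf C^{-1}\boldsymbol\Phi_b^\top\|\le L^cm^{-2}M^{2s+3},\qquad|\Phi_b^*-\Phi_b|^2\le m^{-4}M^{2s+3}.$$

Consequently $O^*(\tau)$ differs from $O(\tau)=\varpi\sum_b\mathcal M(\Phi_b;\tau)$ by at most $L^cm^{-2}M^{4s+7}=L^c/M$.

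*Step 2: comparison with $V$.* Discard the blocks that contain an index $k\le cK/M$. By (A.2) with $y=0$, they contribute at most $L^c/M$. For the other blocks, set $\Phi_t=\Phi_b$ when $\lceil Kt\rceil\in J_b$, and set $\Phi_t=0$ elsewhere.

By (A.1) and (B.2), the spectrum $(1-c/M)\Phi_t$ is admissible for $B_Q$. Also $\mathcal M(\lambda\Phi;\tau)\ge\lambda^2\mathcal M(\Phi;\tau)$ for $0\le\lambda\le1$, and $V\le L^c$ by (A.4). Hence

$$\int O\,dw\le V(w;B_Q,I_P)+L^c/M.$$

Lemma B.4 and the Minkowski inequality complete the proof. ∎

**Proof of Theorem 2.** On $\Theta_n$, the ratio $g/\dot q$ tends to one in $C^1(\mathcal T)$ uniformly. The expression in braces in (2) is equivalent to the squared $H^1$ norm of $U$. Therefore $I_P\succeq(1-o(1))I$, and Theorem 1 gives the upper bound.

For the lower bound we use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose the coordinates of $\vartheta$ are i.i.d., with a compactly supported $C^1$ density of Fisher information $\jmath$. Suppose the likelihood is $C^1$ in $\vartheta$ and its score has mean zero. If $\mathcal J_k$ is the information matrix for a subvector $\vartheta_k$, then every statistic $T$ and vector $u$ satisfy

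$$E(T-u^\top\vartheta_k)^2\ge u^\top(\jmath\,\mathrm{Id}+E\mathcal J_k)^{-1}u. \tag{A.5}$$

*Step 1: the prior.* Fix $\epsilon>0$ and an admissible spectrum, with values $\Phi^{(j)}$ on finitely many disjoint intervals $E_j$. Constants may now depend on these choices. Extend $q$ to $C^3[0,1]$ with $\dot q>0$.

Extend each $\Phi^{(j)}$ to a $C^3$ function that vanishes near $0$ and $1$, such that $U=\Phi^{(j)}/\dot q$ satisfies

$$f_0\int_0^1\dot U\dot U^\top d\tau\preceq I(\Phi^{(j)})+\epsilon\,\mathrm{Id}. \tag{A.6}$$

This is possible because extending $U$ linearly to zero gives exactly $I(\Phi^{(j)})$, and that extension can be approximated in $H^1$.

Let the vectors $\vartheta_k\in\mathbb R^r$ have i.i.d. coordinates with a symmetric, compactly supported $C^1$ density. Choose it with variance below one and $\jmath\le1+\epsilon$. Let $\mathrm{cl}$ be a $C^1$ function that equals the identity on $[-\delta\log n,\delta\log n]$, with $|\mathrm{cl}|\le2\delta\log n$ and $|\mathrm{cl}'|\le1$. Applying it coordinatewise, define

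$$u_j(x)=\frac\delta{\sqrt K}\sum_{k/K\in E_j}\vartheta_ke_k(x),\qquad Q^\vartheta(\tau|x)=q(\tau)+\sum_j\mathrm{cl}(\chi(x)u_j(x))^\top\Phi^{(j)}(\tau).$$

For large $n$ this is a quantile function for every $\vartheta$. Let $f_X=f_0$ on $D$.

*Step 2: the prior concentrates on $\Theta_n$.* Hoeffding's inequality on a net of polynomial size shows that, with overwhelming probability, $|\partial^\alpha u_j|\le h^{s-|\alpha|}\log n$ on $D$ for $|\alpha|\le s$. On this event clipping is inactive, and $|\nabla^s(\chi u_j)-\chi\nabla^su_j|\le c(Rh/\rho)\log n\to0$.

The Gram matrix of the fields $\nabla^su_j$ is block diagonal, with blocks $K^{-1}\sum_{k/K\in E_j}\nu_k\vartheta_k\vartheta_k^\top$. The prior variance is below one. By Hoeffding's inequality again, with overwhelming probability the Gram matrix of the fields $\nabla^s(\chi u_j)$ is dominated by the block diagonal matrix with blocks $(\int_{E_j}\mu)\,\mathrm{Id}$. Admissibility gives $B_{Q^\vartheta}\preceq B$. The other conditions defining $\Theta_n$ hold because $L\to\infty$.

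*Step 3: the Bayes risk.* In a family with quantile function $Q_u=q+u^\top\Psi$, the score at $Y=Q_u(\tau)$ is $-\partial_\tau(\Psi/\dot Q_u)$. Since $n\rho^d\delta^2/K=1$ and $\langle e_k^2\chi^2\rangle\le1$, (A.6) gives

$$E\mathcal J_k\preceq I(\Phi^{(j)})+2\epsilon\,\mathrm{Id}\qquad(k/K\in E_j,\ n\text{ large}).$$

Apply (A.5) to the statistics $\sqrt K\delta^{-1}\langle e_k(\check Q(\tau|\cdot)-q(\tau))\rangle$ and sum over $k$. Bessel's inequality yields, uniformly in $\tau$,

$$\delta^{-2}E\Big\langle\Big(\check Q-q-\sum_ju_j^\top\Phi^{(j)}\Big)^2\Big\rangle\ge\frac1{1+3\epsilon}\int\mathcal M(\Phi_t;\tau)\,dt-o(1).$$

The expected squared distance between $q+\sum_ju_j^\top\Phi^{(j)}$ and $Q^\vartheta$ is $O(\delta^2(\log n)^2/R)=o(\delta^2)$. Truncating $\check Q$ to $q\pm1$ does not increase its risk on $\Theta_n$. After truncation, the prior mass outside $\Theta_n$ contributes $o(1)$. Integrate against $w$, let $\epsilon\to0$, and take the supremum over spectra. ∎

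**Proof of Theorem 3.** *Part 1.* After truncation to $q(\tau)\pm1$, computing a single-level estimator from Winsorized data changes its risk by $O(\delta^{-2}/n)=o(1)$.

Put $\tau_\pm=q^{-1}(q(\tau)\pm\eta)$. The information in a Winsorized response is continuous in $u$. At $u=0$, and multiplied by $f_0$, it is (2) with $\mathcal T$ replaced by $[\tau_-,\tau_+]$. As $\eta\to0$, this tends to $\Phi(\tau)\Phi(\tau)^\top/C(\tau,\tau)$.

Repeat the preceding proof with the scalar spectrum

$$\Phi_t=\sqrt{\theta(t)}\,B(\tau,\cdot)/B(\tau,\tau),\qquad\int\mu\theta\le B(\tau,\tau).$$

It is admissible by the Cauchy–Schwarz inequality for $B$. The resulting bound is $\int\theta/(1+\theta/C(\tau,\tau))\,dt$, whose supremum is $V_1(\tau)$ by (A.3).

For attainment, use (3) with the one-point grid $\{\tau\}$. Then $O^*(\tau)=\varpi\sum_b|\Phi_b(\tau)|^2/(1+|\Phi_b(\tau)|^2/\mathbf C)$. Step 2 of the proof of Theorem 1 and (A.3) bound it by $V_1(\tau)+o(1)$. On the event of Lemma B.1, all pilot fits used lie strictly inside the Winsorizing window. Neither these fits nor the indicators in $z_k$ change, so the estimator is single-level.

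*Part 2.* The function $B(\tau,\cdot)$ is differentiable at $\tau$, and $C(\tau,\cdot)$ is not. Hence there is a $\upsilon$ with

$$\Delta=B(\tau,\upsilon)-C(\tau,\upsilon)B(\tau,\tau)/C(\tau,\tau)\ne0.$$

Let $y_0=\ell_\upsilon-\{C(\tau,\upsilon)/C(\tau,\tau)\}\ell_\tau$. It is $C$-orthogonal to $\ell_\tau$, and its $B$-inner product with $\ell_\tau$ is $\Delta$.

Take $\mu_*$ and $\omega$ from (A.3), with $B_0=B(\tau,\tau)$ and $C_0=C(\tau,\tau)$. Set $y_t=\omega(t)(\ell_\tau+\epsilon y_0)$ if $\mu(t)\le2\mu_*$, and $y_t=\ell_\tau$ otherwise. In both cases,

$$|y_t(\Phi)|^2\le\frac{\mu(t)}{\mu_*}\big\{|(\ell_\tau+\epsilon y_0)(\Phi)|^2+\epsilon^2|y_0(\Phi)|^2\big\}.$$

Also $\int C(\ell_\tau-y_t)\,dt=C_0\int(1-\omega)^2dt+O(\epsilon^2)$. By (A.2), admissibility and (A.3),

$$V(\tau)\le\frac{B(\ell_\tau+\epsilon y_0)+\epsilon^2B(y_0)}{\mu_*}+C_0\int(1-\omega)^2dt+O(\epsilon^2)=V_1(\tau)+\frac{2\epsilon\Delta}{\mu_*}+O(\epsilon^2).$$

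Choose a small $\epsilon$ with $\epsilon\Delta<0$. ∎

**Proof of Theorem 4.** The spectrum $\Phi_t=(\sqrt{\theta_j(t)}\varphi_j)_{j\le r}$ is admissible when each $\int\mu\theta_j\le1$. Its value at $\tau$ is $\sum_{j\le r}\varphi_j(\tau)^2\int\theta_j/(1+\iota_j\theta_j)\,dt$. Now (A.3) gives the lower bound, and (A.4) shows that $G$ is finite.

The components of any admissible spectrum lie in $\mathcal H$. Write $\Phi_t=\sum_jF_{tj}\varphi_j$ with $F_{tj}\in\mathbb R^r$. Evaluations span a dense subspace of the dual of $\mathcal H$, so admissibility gives

$$\int\mu(t)\Big|\sum_jy_jF_{tj}\Big|^2dt\le\sum_j|y_j|^2\quad\text{for all complex square-summable }(y_j). \tag{A.7}$$

In rank one, $\mathcal M(\Phi_t;\tau)=\varphi_1(\tau)^2|F_{t1}|^2/(1+\iota_1|F_{t1}|^2)$, and (A.3) gives equality.

In general, put $\beta_j=\varphi_j(\tau)$ and $y_j(t)=\beta_j\eta_j\mu/(1+\eta_j\mu)$. Here $\eta_j$ minimizes

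$$\eta/4+\iota_j^{-1}\int(1+\eta\mu)^{-2}dt. \tag{A.8}$$

Since $\eta_j$ is proportional to $\iota_j^{a-1}$, we have $\sum_j\beta_j^2\eta_j<\infty$. The argument for (A.2) gives

$$\mathcal M(\Phi_t;\tau)\le\Big|\sum_jy_j(t)F_{tj}\Big|^2+\sum_j\frac{\beta_j^2}{\iota_j(1+\eta_j\mu)^2}.$$

The identity $\sqrt z/(1+z)=\int z^{iu}(2\cosh\pi u)^{-1}du$, valid for $z>0$, shows that

$$\sum_jy_j(t)F_{tj}=\sqrt{\mu(t)}\int\mu(t)^{iu}\sum_j\beta_j\eta_j^{1/2+iu}F_{tj}\,\frac{du}{2\cosh\pi u}.$$

The measure in this integral has mass $1/2$. By the Cauchy–Schwarz inequality and (A.7), $\int|\sum_jy_j(t)F_{tj}|^2dt\le\frac14\sum_j\beta_j^2\eta_j$.

Thus $\int\mathcal M(\Phi_t;\tau)\,dt$ is at most the sum over $j$ of $\beta_j^2$ times the minimum of (A.8). Compare (A.8) with the middle expression in (A.3), using

$$\int_0^\infty\frac{dt}{(1+t^p)^2}=\Gamma\Big(1+\frac1p\Big)\Gamma\Big(2-\frac1p\Big),\qquad\int_0^1(1-t^{p/2})^2dt=\frac{p^2}{(p+1)(p+2)}.$$

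The minimum of (A.8) equals $\varkappa c_{s,d}\iota_j^{a-1}$. ∎

**Proof of Corollary 1.** *Part 1.* Assumptions 1 and 2 hold with $L=n^{c\kappa}$, where $c$ depends on the error law. Assumption 3 then holds for small $\kappa$. The kernel $B_Q$ is a constant not exceeding $B_0$. Theorem 1 and the rank-one calculation bound the risk by $c_{s,d}B_0^aI(1)^{a-1}+o(1)$. Finally,

$$I(1)\ge f_0\int_{\mathcal T}\{\partial_\tau(1/\dot q)\}^2d\tau\to f_0\mathcal I.$$

*Part 2.* With $q$ known, the problem at any quantile is to estimate $\zeta$. Repeat the proof of Theorem 2 with scalar $\Phi^{(j)}$ that are constant on $(0,1)$. The information in one response is now $\mathcal I$, and (A.3) gives the bound.

*Part 3.* For logistic errors, $1/\dot q=\tau(1-\tau)$. By (2), a Winsorized response has information at most $cn^{-\kappa}$ about its location, uniformly over $|\zeta|\le1$.

Put $h_1=n^{-(1-\kappa)/(2s+d)}$, which is $o(\rho)$ for small $\kappa$. Fill $D$ with $\lfloor\rho/h_1\rfloor^d$ disjoint smooth bumps of width $h_1$ and heights $c'h_1^s\vartheta_j$, where $|\vartheta_j|\le1$. For small $c'$ their sum lies in $\mathcal Z_n$. The information about each $\vartheta_j$ is $O(n^{1-\kappa}h_1^{2s+d})=O(1)$. By (A.5), the average squared error is at least $ch_1^{2s}=c\delta^2n^{\kappa(1-a)}$. After truncation, passing back to the original data costs $O(1/n)$. ∎

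**Proof of Theorem 5.** Let $\boldsymbol\xi_k$ be the centered noise in Lemma B.3. Put

$$\boldsymbol\beta(x)=-\delta^{-1}\sum_b\sum_{k\in J_b}e_k(x)H_b\boldsymbol\theta_k^\circ .$$

For $T_{1b}=-H_b$ and $T_{2b}=\mathrm{Id}-H_b$, define

$$\mathbf n_l(x)=\frac\sigma\delta\sum_b\sum_{k\in J_b}e_k(x)T_{lb}\boldsymbol\xi_k,\qquad\Sigma_l=\varpi\sum_bT_{lb}\mathbf CT_{lb}^\top\qquad(l=1,2).$$

By Lemma B.3, Parseval's identity and the Cauchy–Schwarz inequality, the following are negligible:

$$E\langle|\mathbf v-\boldsymbol\beta-\mathbf n_1|\rangle,\qquad E\langle|\mathbf W-\boldsymbol\beta-\mathbf n_2|\rangle,\qquad E\|\hat\Sigma_l-\Sigma_l\|. \tag{A.9}$$

*Step 1: covariances.* Let $\mathcal K_b(x,y)=\sum_{k\in J_b}e_k(x)e_k(y)$. Then $\mathcal K_b(x,x)=\langle\mathcal K_b(x,\cdot)^2\rangle=N$, and

$$\langle\chi^2\mathcal K_b(x,\cdot)\mathcal K_{b'}(y,\cdot)\rangle=1(b=b')\mathcal K_b(x,y)-\langle(1-\chi^2)\mathcal K_b(x,\cdot)\mathcal K_{b'}(y,\cdot)\rangle.$$

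The last term is bounded in absolute value by $\sqrt N\langle(1-\chi^2)\mathcal K_b(x,\cdot)^2\rangle^{1/2}$, whose average over $x$ is at most $cN/\sqrt R$. The average of $|\mathcal K_b(x,y)|$ over $D^2$ is at most $\sqrt N$.

Fix $u\in\mathcal U$. By (B.4), $|\mathrm{Var}(u^\top\mathbf n_l(x))-u^\top\Sigma_lu|$ has a negligible average over $D$. Likewise, $|\mathrm{Cov}(u^\top\mathbf n_l(x),u^\top\mathbf n_l(y))|$ has a negligible average over $D^2$.

*Step 2: characteristic functions.* If $S$ is a sum of independent centered variables bounded by $\eta\le1$, a Taylor expansion gives $|Ee^{iS}-e^{-\mathrm{Var}(S)/2}|\le\eta\mathrm{Var}(S)$. The variable $u^\top\mathbf n_l(x)$ is such a sum, with $\eta\le M^c\delta$ and variance at most $M^c$.

Apply the inequality to this variable and to $u^\top(\mathbf n_l(x)-\mathbf n_l(y))$. Expanding the square and using Step 1 shows that

$$E\Big|\big\langle e^{iu^\top(\boldsymbol\beta+\mathbf n_l)}\big\rangle-e^{-u^\top\Sigma_lu/2}\big\langle e^{iu^\top\boldsymbol\beta}\big\rangle\Big|^2$$

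is negligible, uniformly over $u\in\mathcal U$. The factor $\langle e^{iu^\top\boldsymbol\beta}\rangle$ is the same for $l=1,2$, and $\|\hat\Sigma_l\|+\|\Sigma_l\|\le M^c$. Together with (A.9), this gives

$$E\int_{\mathcal U}\big|\hat\psi(u)-\langle e^{iu^\top\mathbf W}\rangle\big|\,du\le e^{M^c}n^{-c'}.$$

Let $\Lambda$ be the law of $\mathbf W(x)$ when $x$ is uniform on $D$. It is a competitor in the definition of $\hat\Lambda$. The characteristic functions of $\Lambda$ and $\hat\Lambda$ therefore satisfy a bound of the same form.

*Step 3: inversion.* Convolve both laws with the product Fejér density, whose characteristic function is $\prod_j(1-|u_j|/(mM^2))_+$. By Fourier inversion, the expected supremum distance between the two resulting densities is at most $e^{M^c}n^{-c'}$.

A Fejér coordinate exceeds $1/M$ in absolute value with probability at most $2/(mM)$. The convolution thus moves a vector by at most $1/M$ in maximum norm, except with probability at most $4/M$.

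Since $E\langle|\mathbf W|^2\rangle\le M^c$, the convolved $\Lambda$ has expected mass $O(1/M)$ outside a cube of volume $e^{M^c}$. The expected total variation distance between the convolved laws is therefore at most $e^{M^c}n^{-c'}+O(1/M)$. This tends to zero when $M\le(\log n)^{1/A}$ and $A$ is large.

Hence the expected bounded Lipschitz distance between $\Lambda$ and $\hat\Lambda$ tends to zero. Linear interpolation preserves the maximum norm, and Lemma B.4 replaces $\mathbf W^*$ by $\mathcal E_x$. ∎

**Proof of Corollary 2.** Apply Theorem 5 to two functions of the supremum norm. The first falls linearly from one to zero on $[\hat Z,\hat Z+\epsilon]$, and the second does so on $[\hat Z-\epsilon,\hat Z]$. Their $\hat\Lambda$-integrals are at least $1-\alpha$ and at most $1-\alpha$, respectively. This gives the two coverage inequalities.

For the width, let $y=\ell_{\tau_j}-\ell_{\tau_l}$ and $t=|\tau_j-\tau_l|$. In either class, $C(y)\le ct$ and $B_Q(y)\le ct^2$, with $c$ depending on the class. By Lemma B.3, block $b$ contributes at most $\varpi\min\{C(y),|y(\Phi_b)|^2\}$ to $\langle(W_j-W_l)^2\rangle$, up to an error with negligible mean absolute value.

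Use the first bound for blocks whose indices are all at most $Kt^a$. Use the second, with (A.1) and (B.2), for the others. With probability tending to one,

$$\langle(W_j-W_l)^2\rangle\le c\{t^{1+a}+t^2/\mu(t^a)\}\le c\,t^{1+a}\quad\text{for all }j\ne l.$$

Similarly, $\langle W_0^2\rangle\le c$. The exponent $1+a$ exceeds one. Theorem 12.2 of Billingsley (1968), applied to the uniform law on $D$, therefore gives $\Lambda(\max_j|W_j|>z)\le c/z^2$. Theorem 5 now implies $\hat Z=O_p(1)$. ∎

## Appendix B. Auxiliary Lemmas

Assumptions 1–3 hold throughout. The first lemma controls the pilot.

**Lemma B.1.** *The following event is overwhelming, uniformly over $\mathcal P_n(L)$. For all $\tau\in[\lambda_1,\lambda_2+1/(2L)]$, every minimizer in Step 1 is within $M\delta\log n$ of $Q(\tau|\cdot)$ on its subcube. Moreover, $\tilde f-f_X(x_0)$ and $\sup_{\lambda_1\le\tau\le\lambda_2+1/n}|\tilde g-g|$ are negligible.*

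**Proof.** If $|y-Q(\tau|x)|<1/(2L^2)$, the mean value theorem gives

$$F_{Y|X}(y|x)-\tau=\frac{y-Q(\tau|x)}{\dot Q(\tau'|x)},\qquad|\tau'-\tau|\le L|y-Q(\tau|x)|. \tag{B.1}$$

On a subcube $E$, let $T_\tau$ be the Taylor polynomial of $Q(\tau|\cdot)$ of degree $s-1$. Its error is at most $cL\delta\log n$. Put $\epsilon=M\delta(\log n)/2$. For a polynomial $v$ of degree at most $s-1$ with $\sup_E|v|=1$, the sum

$$G_{\tau,v}=\sum_{i\le n_1}1(X_i\in E)\,v(X_i)\{1(Y_i\le T_\tau(X_i)+\epsilon v(X_i))-\tau\}$$

is a subgradient of the check loss along the ray $T_\tau+tv$ at $t=\epsilon$. Since $\int_Ev^2\ge c'h^d$, (B.1) gives

$$EG_{\tau,v}\ge n_1h^d(c'\epsilon L^{-2}-cL^3\delta\log n)\ge\tfrac12c'n_1h^d\epsilon L^{-2}.$$

The summands belong to a VC-type class bounded by one, with variances at most $cLh^d$. For such a class with variance bound $v_0$ and $n_1v_0\ge n^{c'}$, Talagrand's inequality bounds the supremum of the centered sums by $\sqrt{n_1v_0}\log n$, outside probability $ce^{-c'(\log n)^2}$ (Giné and Guillou, 2001).

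As $n_1h^d\ge1/(M\delta^2)$, the ratio of the mean to this deviation is at least $c'\sqrt M/L^{5/2}\to\infty$. A union bound over subcubes shows that all $G_{\tau,v}$ are positive with overwhelming probability. By convexity, every minimizer is then within $\epsilon$ of $T_\tau$.

It follows that $|\tilde g-g|\le2M\sqrt\delta\log n+L\sqrt\delta$. The claim for $\tilde f$ follows from Bernstein's inequality and the Lipschitz condition. ∎

The next lemma transfers the roughness bound to the coefficients.

**Lemma B.2.** *For $\tau\in\mathcal T$ and $j\le3$,*

$$\delta^{-2}\sum_{k>N_0}\nu_k\,\theta_k^\circ\otimes\theta_k^\circ\preceq B_Q,\qquad\delta^{-2}\sum_{k>N_0}\nu_k(\partial_\tau^j\theta_k^\circ)^2\le L^2, \tag{B.2}$$

*and $\delta^{-2}\sum_{k>N_0}\{\partial_\tau^j(\theta_k-\theta_k^\circ)\}^2$ is negligible, uniformly in $\tau$.*

**Proof.** The fields $\delta\nu_k^{-1/2}\nabla^se_k$ are orthonormal. Bessel's inequality and $\chi^2\le1$ give (B.2).

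Integration by parts gives $\theta_k=\delta^2\nu_k^{-1}\langle\nabla^s(\chi Q)\cdot\nabla^se_k\rangle$. Write $Q=T+\bar Q$, where $T$ is the Taylor polynomial of degree $s-1$ at $x_0$. Then

$$\nabla^s(\chi Q)-\chi\nabla^sQ=G_1+G_2,\qquad G_1=\nabla^s(\chi\bar Q)-\chi\nabla^s\bar Q,\quad G_2=\nabla^s(\chi T).$$

Both terms vanish near the boundary of $D$. Since $|\nabla^l\bar Q|\le cL\rho^{s-l}\log n$ for $l\le s$, Leibniz's rule gives

$$\rho|\nabla G_1|\le cLR^{s+1}\log n,\qquad\rho^l|\nabla^lG_2|\le c_lL\rho^{-s}R^{s+l}\log n\quad(l\ge1).$$

The part of a periodic field $G$ with frequencies outside the cube $|j|_\infty\le k_0$ has $L^2$ norm at most $(\rho/k_0)^l\sup|\nabla^lG|$. Here $k_0\ge R^{s+2}/M$. This part of $G_1$ is thus negligible. So is that of $G_2$, for a large $l$ depending only on $(s,d,\gamma)$.

Bessel's inequality and (A.1) finish the case $j=0$. The same argument applies to $\partial_\tau^jQ$. ∎

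The third lemma computes the error of matrix shrinkage.

**Lemma B.3.** *Condition on the first $n_1$ observations, on the event of Lemma B.1. For $k$ in a block, $\mathbf z_k=\boldsymbol\theta_k^\circ+\mathbf r_k+\sigma\boldsymbol\xi_k$, where $E\boldsymbol\xi_k=0$ and $\delta^{-2}\sum_k|\mathbf r_k|^2$ is negligible. Moreover, $E\|S_b\|\le M^c$, and both $E\|\hat H_b-H_b\|^2$ and*

$$E\Big\|\langle\mathbf W\mathbf W^\top\rangle-\varpi\sum_b\boldsymbol\Phi_b^\top(\mathrm{Id}+\boldsymbol\Phi_b\mathbf C^{-1}\boldsymbol\Phi_b^\top)^{-1}\boldsymbol\Phi_b\Big\|$$

*are negligible. Each matrix in the last sum is dominated by $\mathbf C$ and by $\boldsymbol\Phi_b^\top\boldsymbol\Phi_b$.*

**Proof.** By (B.1),

$$Ez_k(\tau)-\theta_k(\tau)=\langle e_k\chi\beta_0(\tau,\cdot)\rangle,\qquad\beta_0=(\tilde Q-Q)\left\{1-\frac{\tilde g(\tau)f_X(x)}{\tilde f\,\dot Q(\tau'|x)}\right\}. \tag{B.3}$$

The factor in braces is negligible by Lemma B.1 and the Lipschitz bounds. So $\delta^{-1}\sup|\beta_0|$ is negligible. Bessel's inequality and Lemma B.2 give the claim for $\mathbf r_k$, with $\xi_k=(z_k-Ez_k)/\sigma$.

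Given $X=x\in D$, the scores $\tau-1(Y\le\tilde Q(\tau|x))$ have negligible means. Their second moments differ negligibly from $\tau\wedge\upsilon-\tau\upsilon$. For coefficient vectors $u$ and $u'$, it follows that

$$\mathrm{Cov}\Big(\sum_ku_k\xi_k(\tau),\sum_ku'_k\xi_k(\upsilon)\Big)=C(\tau,\upsilon)\Big\langle\chi^2\sum_ku_ke_k\sum_ku_k'e_k\Big\rangle+|u||u'|\times\text{negligible}. \tag{B.4}$$

Fix a block. The vector $(\xi_k(\tau))_{k\in J_b}$ is a sum of i.i.d. centered vectors $\eta_i(\tau)$ with

$$\mathrm{Cov}(\eta_i)\preceq M^cn^{-1}\mathrm{Id},\qquad|\eta_i|^2\le M^cN/(n\rho^d).$$

Expand $\sum_k\xi_k(\tau)\xi_k(\upsilon)=\sum_{i,i'}\eta_i(\tau)^\top\eta_{i'}(\upsilon)$. The diagonal part has variance at most $M^cN^2/(n\rho^d)$. The off-diagonal part has variance at most $2n^2\mathrm{tr}\{\mathrm{Cov}\,\eta_i(\tau)\,\mathrm{Cov}\,\eta_i(\upsilon)\}\le M^cN$.

Since $\langle1-\chi^2\rangle\le c/R$, (B.4) shows that $N^{-1}\sum_k\xi_k(\tau)\xi_k(\upsilon)-C(\tau,\upsilon)$ has a negligible second moment. By (B.4) again, the cross term $N^{-1/2}\Phi_b(\tau)^\top(\xi_k(\upsilon))_{k\in J_b}$ has variance at most $M^c/N$.

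Let $Z$ have rows $\mathbf z_k^\top/(\sigma\sqrt N)$, and put $\Xi=Z-\boldsymbol\Phi_b$. We have shown that

$$\Delta=\|\Xi^\top\Xi-\mathbf C\|+\|\boldsymbol\Phi_b^\top\Xi\|+\|\hat{\mathbf C}-\mathbf C\|$$

satisfies $E\Delta^2\le M^cn^{-c'}$. The matrices $\boldsymbol\Phi_b$, $\mathbf C^{\pm1}$, $\hat{\mathbf C}^{\pm1}$ and $\hat H_b$ all have norm at most $M^c$. The bound on $E\|S_b\|$ follows.

On the event $\Delta\le n^{-c'/4}$, we have $S_b=\boldsymbol\Phi_b^\top\boldsymbol\Phi_b+\mathbf C+O(\Delta)$ and $Z^\top\Xi=\mathbf C+O(\Delta)$. In particular, $S_b\succeq\hat{\mathbf C}/2$ and $\hat H_b=H_b+O(M^c\Delta)$. The error matrix $E_b=\Xi-Z\hat H_b^\top$ satisfies

$$\begin{aligned}E_b^\top E_b&=\Xi^\top\Xi-\Xi^\top ZS_b^{-1}\hat{\mathbf C}-\hat{\mathbf C}S_b^{-1}Z^\top\Xi+\hat{\mathbf C}S_b^{-1}\hat{\mathbf C}\\&=\mathbf C-\mathbf C(\boldsymbol\Phi_b^\top\boldsymbol\Phi_b+\mathbf C)^{-1}\mathbf C+O(M^c\Delta).\end{aligned}$$

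By Woodbury's identity, the leading term is the matrix in the statement. Its two forms give the two dominations. The complementary event has negligible probability, and on it $\|E_b^\top E_b\|\le M^c(1+\Delta)$. Finally, Parseval's identity gives $\langle\mathbf W\mathbf W^\top\rangle=\varpi\sum_bE_b^\top E_b$. ∎

The last lemma disposes of the remaining parts of the error.

**Lemma B.4.** *Under the same conditioning, the expected average over $x\in D$ of $\sup_{\tau\in\mathcal T}|\mathcal E_x(\tau)-\mathbf W(x)^*(\tau)|^2$ is at most $L^cM^{-c'}$ plus a negligible term.*

**Proof.** Let $N_1=N_0+M^3N\ge MK$. By (3), $\delta$ times the difference is the sum of

$$\begin{aligned}\text{(T1)}&=(1-\chi)\{\tilde Q(\bar\tau|\cdot)-Q(\tau|\cdot)\},\\ \text{(T2)}&=\sum_{N_0<k\le N_1}\{(\boldsymbol\theta_k^\circ)^*(\tau)-\theta_k(\tau)\}e_k-\sum_{k>N_1}\theta_k(\tau)e_k,\\ \text{(T3)}&=\sum_{k\le N_0}\{z_k(\bar\tau)-\theta_k(\tau)\}e_k .\end{aligned}$$

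Lemma B.1 gives $\delta^{-2}\langle\sup_\tau\text{(T1)}^2\rangle\le c(M\log n)^2/R$, which is negligible.

For (T2), use $\sup_{\mathcal T}u^2\le cL\int_{\mathcal T}(u^2+\dot u^2)$ and Parseval's identity. By Lemma B.2 and (A.1), interpolation contributes at most $L^cM^{2s}m^{-2}$ to $\delta^{-2}\langle\sup_\tau\text{(T2)}^2\rangle$. The indices above $N_1$ contribute at most $L^cM^{-2s/d}$. The terms $\theta_k-\theta_k^\circ$ contribute a negligible amount.

For (T3), note that $\mathcal K_0(x,y)=\sum_{k\le N_0}e_k(x)e_k(y)$ is a product of Dirichlet kernels. Therefore

$$\langle|\mathcal K_0(x,\cdot)|\rangle\le c(\log n)^d,\qquad\langle\mathcal K_0(x,\cdot)^2\rangle=N_0,\qquad|\mathcal K_0|\le N_0\le cK/M.$$

By (B.3) and $|Q(\bar\tau|x)-Q(\tau|x)|\le L/n$, the mean of $\delta^{-1}\text{(T3)}$ is negligible uniformly in $(\tau,x)$.

For its centered part, write $Y_i=Q(U_i|X_i)$ with $U_i$ uniform and independent of $X_i$. First replace each indicator by $1(U_i\le\bar\tau)$. For fixed weights $w_i$, symmetrization and Doob's inequality give

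$$E\sup_\tau\Big(\sum_iw_i\{\tau-1(U_i\le\tau)\}\Big)^2\le c\sum_iw_i^2.$$

Apply this conditionally on the covariates. At each $x$, the expected squared supremum is at most $L^c\sigma^2N_0\le L^c\delta^2/M$.

The effect of the replacement is a sum of independent centered terms bounded by $L^c\delta^2$. The two indicators differ with conditional probability at most $LM\delta\log n$, so the variance of this sum is $\delta^2$ times a negligible quantity. There are at most $n+1$ values of $\bar\tau$. Bernstein's inequality and a union bound show that its expected squared maximum is also $\delta^2$ times a negligible quantity. ∎
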